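\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\fs}{f_{\mathsf{s}}}
\newcommand{\at}{[\,\cdot\,]}

\title{A short proof of the error bound for discrete-time distributed algorithms with contractive blended dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main approximation theorem of Heo, Shim, and Lee for discrete-time distributed algorithms. The node updates are globally Lipschitz, scaled by $1/k$, and either explicit or implicit. The coupling matrix is primitive with spectral radius one, and the blended dynamics is contractive. The proof measures the error from the equilibrium of the blended dynamics and multiplies two scalar gains. It needs no auxiliary discrete trajectory, discretization error estimate, or comparison matrix. The theorem is recovered in full, with a one-term bound of order $1/k$ and with the synchronization threshold on $k$ halved. Under the same assumptions, a brief additional argument gives convergence as $k\to\infty$ uniformly over large times.
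\end{abstract}

\section{Introduction}

Heterogeneous agents that are strongly coupled behave approximately like one system, whose vector field is a weighted sum of their own. This system, the \emph{blended dynamics}, can be stable even when some agents are not. A distributed algorithm can therefore be designed by choosing its blended dynamics, provided that the error of the approximation is under control.

Such error bounds were obtained for continuous-time networks in~\cite{JKim,LeeShim} and for a multi-step discrete-time scheme in~\cite{JWKim}. Recently, Heo, Shim, and Lee~\cite{HSL} studied the explicit and implicit single-step updates
\begin{subequations}\label{eq:agents}
\begin{align}
x_i[n+1]&=\frac{a_i}{k}f_i(x_i[n])+b_ix_i[n]+c_i\sum_{j=1}^N\alpha_{ij}x_j[n],\\
x_i[n+1]&=\frac{a_i}{k}f_i(x_i[n+1])+b_ix_i[n]+c_i\sum_{j=1}^N\alpha_{ij}x_j[n],
\end{align}
\end{subequations}
for agents $i=1,\dots,N$, with $k>0$, real parameters $a_i,b_i,c_i$, and globally Lipschitz $f_i:\mathbb{R}^m\to\mathbb{R}^m$. Their main result~\cite[Theorem~2]{HSL} compares the state $x_i[n_{T,k},k]$ at the iteration corresponding to time $T$ with a multiple $p_i\s(T)$ of a solution of the blended dynamics. Suppose that the coupling is primitive with spectral radius one and the blended dynamics is contractive (Assumptions~\ref{as:network} and~\ref{as:contractive} below). The result gives constants $\beta_1^{\rm E},\beta_2^{\rm E},\beta_1^{\rm I},\beta_2^{\rm I}>0$ and $\beta_3^{\rm E}\ge0$ such that, for all initial conditions and all $i$, the error $\limsup_{T\to\infty}\|x_i[n_{T,k},k]-p_i\s(T)\|$ is at most
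\begin{subequations}\label{eq:HSL}
\begin{align}
&\frac{p_i\beta_1^{\rm E}}{k-\bar k}+\frac{\beta_2^{\rm E}}{k-\bar k-k^*}+\frac{\beta_3^{\rm E}}{(k-\bar k-k^*)^2}
&&\text{for }k>\bar k+k^*,\\
&\frac{p_i\beta_1^{\rm I}}{k}+\frac{\beta_2^{\rm I}}{k-k^*}
&&\text{for }k>k^*.
\end{align}
\end{subequations}
The thresholds $\bar k$ and $k^*$ are recalled in \eqref{eq:thresholds}.

The proof in~\cite[Appendices A.1, A.3, and C]{HSL} places an Euler discretization of the blended dynamics between the network and $\s$. It bounds this auxiliary trajectory and its discretization error. The remaining error is compared with a two-dimensional linear system, one for each update, whose stability, steady state, and transient are then analyzed.

We take a shorter route. A contractive autonomous system converges to its equilibrium $s^*$, so \eqref{eq:HSL} concerns only the distance from $x_i[n,k]$ to the constant $p_is^*$. This distance drives the disagreement among the agents, and the disagreement drives the error of their weighted sum. The gain around this loop is at most $k^*/(2(k-\bar k))$ for the explicit update and $k^*/(2k)$ for the implicit one, and the theorem follows whenever the gain is below one.

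Section~\ref{sec:analysis} states the resulting bound as Theorem~\ref{thm:main}, which implies \eqref{eq:HSL} under the same assumptions. Theorem~\ref{thm:tracking} then recovers the Tikhonov-type result~\cite[Theorem~1]{HSL}, which does not need contractivity, and the uniform-in-time convergence, which is proved under it. Section~\ref{sec:sharp} discusses sharpness. Both theorems are proved in the Appendix, without using any result of~\cite{HSL}. The longer argument in~\cite{HSL} also produces a specific finite-iteration bound, which is the subject of~\cite[Theorem~3]{HSL}; we do not study that bound.

The ingredients of the proof are known. The splitting into a weighted sum and a disagreement, and the one-step inequalities \eqref{eq:euler}, are also used in~\cite{HSL}. The contraction argument that produces $s^*$ goes back to Zarantonello~\cite{Zarantonello}. Direct comparison with the equilibrium is customary for decentralized gradient methods~\cite{YuanLingYin}. The closest arguments are those of Choi and Kim~\cite[Sections~3 and~4]{ChoiKim} and of Choi, Kim, and Yun~\cite{ChoiKimYun}, who derive analogues of our two recursions for explicit gradient updates. They construct an invariant box and then unroll the recursions, so their constants depend on the initial state through the size of the box. We instead apply one gain calculation first to running maxima and then to upper limits. This treats both updates together and removes the initial state. It is the usual pattern of small-gain proofs~\cite{JiangTeelPraly,JiangWang}; see~\cite{NedicOlshevskyShi} for a small-gain analysis in distributed optimization.

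\medskip\noindent\textbf{Note for reading:} We keep two conventions of~\cite{HSL}. Label (a) marks the explicit member of a pair of formulas and (b) the implicit member. The index $\at$ stands for $[n]$ if the update is explicit and for $[n+1]$ if it is implicit.

\subsection{Notation and preliminaries on nonnegative matrices}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Matrices and vectors indexed by the agents act on stacked states through their Kronecker product with $I_m$. We omit this product, which does not affect their norms. For example, $pz=\operatorname{col}(p_1z,\dots,p_Nz)$ and $q^\top x=\sum_iq_ix_i$. Throughout, $N\ge2$, $\alpha_{ij}\ge0$, and $\alpha_{ii}=0$. The communication graph has an edge from $j$ to $i$ when $\alpha_{ij}>0$. We use Banach's fixed-point theorem and the following form of the Perron--Frobenius theorem~\cite{Bullo}.

\begin{proposition}\label{prop:PF}
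Suppose that $\cW$ is nonnegative and irreducible, has a positive diagonal entry, and has spectral radius one. Then some positive vectors $p,q$ satisfy $\cW p=p$, $q^\top\cW=q^\top$, and $q^\top p=1$, and the spectral radius of $\cW-pq^\top$ is less than one.
\end{proposition}

\section{Analysis of the Approximation Error}\label{sec:analysis}

This section recalls the setting of~\cite{HSL}, states the bound for fixed $k$, and then turns to the limit $k\to\infty$.

\subsection{Blended dynamics of \eqref{eq:agents}}

Put $G(x):=\operatorname{col}(a_if_i(x_i))$ and $\cW:=\operatorname{diag}(b_i)+\operatorname{diag}(c_i)[\alpha_{ij}]$. The stacked state obeys
\begin{equation}\label{eq:stack}
x[n+1]=\cW x[n]+\frac1kG(x\at).
\end{equation}
If $L$ is the largest of the Lipschitz constants of the $f_i$, then $G$ is Lipschitz with constant $\ell:=L\max_i|a_i|$. For $k>\ell$, Banach's theorem shows that the implicit update determines $x[n+1]$ uniquely. The following combines Assumptions~1--3 of~\cite{HSL}.

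\begin{assumption}\label{as:network}
The communication graph is strongly connected, every $c_i$ is positive, the $b_i$ are nonnegative and not all zero, and $\cW$ has spectral radius one.
\end{assumption}

Take $p,q$ from Proposition~\ref{prop:PF} and set $\sP:=pq^\top$. Since $\cW-\sP$ has spectral radius less than one, it is similar to a matrix of norm less than one. Fix any nonsingular $\sT$ that achieves this, and let
\[
\mu:=\|\sT(\cW-\sP)\sT^{-1}\|<1,\qquad
\kappa:=\|\sP\|\,\|\sT(I-\sP)\|\,\|\sT^{-1}\|.
\]
Both $\sP$ and $I-\sP$ are nonzero projections, so $\|\sP\|=\|p\|\|q\|\ge1$ and $\kappa\ge1$.

Write $x=p\xi+y$, with weighted sum $\xi:=q^\top x$ and disagreement $y:=(I-\sP)x$, and define
\[
\fs(z):=q^\top G(pz),\qquad d:=q^\top\bigl(G(x)-G(p\xi)\bigr).
\]
Multiplying \eqref{eq:stack} by $q^\top$ and by $I-\sP$, and using $\sP\cW=\cW\sP=\sP$, we obtain
\begin{align}
\xi[n+1]&=\xi[n]+\frac1k\fs(\xi\at)+\frac1kd\at,\label{eq:xi}\\
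y[n+1]&=(\cW-\sP)y[n]+\frac1k(I-\sP)G(x\at).\label{eq:y}
\end{align}
For a time scale $\tau>0$, the blended dynamics is
\begin{equation}\label{eq:blended}
\tau\dot\s(t)=\fs(\s(t)).
\end{equation}
Iteration $n$ corresponds to time $t_n:=n\tau/k$, and $n_{T,k}$ is $kT/\tau$ rounded to the nearest integer. We write $x[n,k]$ when the dependence on $k$ matters.

\subsection{Error bound under stability of \eqref{eq:blended}}

The stability condition is Assumption~4 of~\cite{HSL}.

\begin{assumption}\label{as:contractive}
For some symmetric positive definite $H$ and some $\rho>0$,
\[
(z_1-z_2)^\top H^2\bigl(\fs(z_1)-\fs(z_2)\bigr)\le-\rho\|H(z_1-z_2)\|^2,\qquad z_1,z_2\in\mathbb{R}^m.
\]
\end{assumption}

This excludes constant $\fs$, so $\ell>0$. With $L_\s$ the Lipschitz constant of $\fs$ and $\chi:=\|H\|\|H^{-1}\|$, set
\begin{equation}\label{eq:thresholds}
\bar k:=\frac{(L_\s\chi)^2}{2\rho},\qquad
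k^*:=\frac{2\kappa}{1-\mu}\Bigl(\ell+\frac{\chi\ell^2}{\rho}\Bigr).
\end{equation}
These are exactly the thresholds in~\cite[(12) and (13)]{HSL}. Indeed, the quantity $1-\lambda_{\cW}$ used there equals $(1-\mu)/\kappa$, and $A=\operatorname{diag}(a_i)$ satisfies $L\|A\|=\ell$ and $L^2\|A^2\|=\ell^2$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:network} and~\ref{as:contractive} hold. Set $k_0:=\bar k$ for the explicit update and $k_0:=0$ for the implicit update. Then $\fs$ has a unique zero $s^*$, which attracts every solution of \eqref{eq:blended}. For every $k>k_0+k^*/2$, the update \eqref{eq:agents} is well defined, and for all $x[0]\in\mathbb{R}^{mN}$ and $\s(0)\in\mathbb{R}^m$,
\begin{equation}\label{eq:main}
\limsup_{T\to\infty}\bigl\|x[n_{T,k},k]-p\,\s(T)\bigr\|\le\frac{\beta}{k-k_0-k^*/2},
\qquad \beta:=\frac{k^*\|G(ps^*)\|}{2\ell}.
\end{equation}
\end{theorem}

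The error of each agent is at most the stacked error in \eqref{eq:main}. Hence \eqref{eq:HSL} holds on its entire range of $k$, for every admissible $\sT$, with
\[
\beta_1^{\rm E}=\beta_1^{\rm I}=1,\qquad \beta_2^{\rm E}=\beta_2^{\rm I}=1+\beta,\qquad\beta_3^{\rm E}=0.
\]
The number $1$ serves only to make the constants positive. In particular, the terms that~\cite{HSL} attributes to Euler discretization can be dropped from the asymptotic bound.

\subsection{Convergence as $k\to\infty$}

Theorem~\ref{thm:main} concerns large times at a fixed $k$. The next result describes the trajectory from its start.

\begin{theorem}\label{thm:tracking}
Suppose that Assumption~\ref{as:network} holds. Fix $x[0]$ and let $\s(0)=q^\top x[0]$. Let $J=[0,T_1]$ with $T_1<\infty$; if Assumption~\ref{as:contractive} also holds, $J=[0,\infty)$ is allowed. Then, for either update, there are $C,k_1>0$ such that
\begin{equation}\label{eq:tracking}
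\bigl\|x[n_{T,k},k]-p\,\s(T)\bigr\|\le C\Bigl(\mu^{n_{T,k}}+\frac1k\Bigr),\qquad T\in J,\quad k\ge k_1,
\end{equation}
with the convention $0^0=1$.
\end{theorem}

For fixed $T>0$, the right-hand side tends to zero as $k\to\infty$, which is~\cite[Theorem~1]{HSL}. Under Assumption~\ref{as:contractive}, it does so uniformly over $T\ge T_0$, for any $T_0>0$. Changing $\s(0)$ then adds an error that is independent of $k$ and vanishes as $T\to\infty$, because both solutions of \eqref{eq:blended} approach $s^*$. Thus, for any initial conditions and any $\epsilon>0$, there are $T_0$ and $k_2$ such that the error is at most $\epsilon$ whenever $T\ge T_0$ and $k>k_2$. This is the uniform-in-time convergence of~\cite{HSL}.

\section{Sharpness of the Bound}\label{sec:sharp}

The factor $1/2$ in the threshold of Theorem~\ref{thm:main} cannot be replaced by a smaller absolute constant. For the explicit update, the following example is a case of the one in~\cite[Section~4.1]{ChoiKim}. The same determinant also settles the implicit update.

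\begin{example}
Take $N=2$, $m=1$, $a_i=\alpha_{12}=\alpha_{21}=1$, and $b_i=c_i=1/2$, so that $\cW=\sP$. Let $G(x)=Dx$ with $D=\operatorname{diag}(-1,\,1-2\rho)$ and $0<\rho<1/3$. Then $\fs(z)=-\rho z$, and the choices $\sT=I$ and $H=1$ give $\bar k=\rho/2$ and $k^*=2+2/\rho$. For $1<k<1/\rho-2$,
\[
\det(I-\cW-D/k)=\frac{\rho k-1+2\rho}{k^2}<0,\qquad \det(I-D/k)>0.
\]
Hence each of the iteration matrices $M=\cW+D/k$ and $M=(I-D/k)^{-1}\cW$ has $\det(I-M)<0$, and therefore a real eigenvalue greater than one. For any $c<1/2$ and sufficiently small $\rho$, this range of instability contains values $k>\bar k+ck^*$.
\end{example}

\begin{remark}
In the setting of Theorem~\ref{thm:main}, the order $1/k$ is exact unless $G(ps^*)=0$. With $e[n]:=\|x[n]-ps^*\|$, equation \eqref{eq:stack} and $\cW p=p$ give $\|G(ps^*)\|\le k(e[n+1]+\|\cW\|e[n])+\ell e\at$. The left-hand side of \eqref{eq:main} is therefore at least $\|G(ps^*)\|/(k(1+\|\cW\|)+\ell)$.
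\end{remark}

\section{Conclusion}

For Lipschitz node updates, primitive coupling of spectral radius one, and contractive blended dynamics, the error bound of~\cite{HSL} follows from two scalar recursions centered at the equilibrium. The argument also explains the thresholds: the condition $k>\bar k$ makes the explicit Euler step contract, and a further $k^*/2$ brings the loop gain below one. It relies on the blended dynamics being autonomous. Time-varying node updates would require comparison with a moving reference.

\section*{Generative AI disclosure}
This paper, including its proofs, was written by an AI system.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:tracking}}

\subsection{Proof of Theorem~\ref{thm:main}}

The update is well defined because $k>k^*/2\ge\ell$. Multiplying $H$ and $\sT$ by positive scalars changes neither the assumptions nor the constants in the theorem. We may thus assume $\|p\|\|H^{-1}\|=\|\sT^{-1}\|=1$, so that
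\[
\|H\|\|q\|=\chi\|\sP\|,\qquad \|\sT(I-\sP)\|=\kappa/\|\sP\|.
\]
Write $|z|:=\|Hz\|$.

\medskip\noindent\emph{1) The equilibrium.}
Let $z=z_1-z_2$ and $g=\fs(z_1)-\fs(z_2)$. Then $z^\top H^2g\le-\rho|z|^2$ and $|g|^2\le(L_\s\chi)^2|z|^2=2\rho\bar k|z|^2$. For every $k>0$, with $\sigma_k:=\rho(k-\bar k)/k^2$, it follows that
\begin{subequations}\label{eq:euler}
\begin{align}
|z+g/k|&\le(1-\sigma_k)|z|,\label{eq:eulerE}\\
|z-g/k|&\ge(1+\rho/k)|z|.\label{eq:eulerI}
\end{align}
\end{subequations}
For \eqref{eq:eulerE}, expand the square to get $|z+g/k|^2\le(1-2\sigma_k)|z|^2$, which also shows $\sigma_k\le1/2$. For \eqref{eq:eulerI}, apply Cauchy--Schwarz to $z^\top H^2(z-g/k)\ge(1+\rho/k)|z|^2$.

By \eqref{eq:eulerE}, the map $z\mapsto z+\fs(z)/(2\bar k)$ is a contraction, so $\fs$ has a unique zero $s^*$. Along \eqref{eq:blended} we have $\tau\frac{d}{dt}|\s-s^*|^2\le-2\rho|\s-s^*|^2$, so $\s(T)\to s^*$. The left-hand side of \eqref{eq:main} therefore equals $\limsup_{n\to\infty}\|x[n]-ps^*\|$.

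\medskip\noindent\emph{2) Two gains.}
Define
\[
e:=\|x-ps^*\|,\qquad u:=|\xi-s^*|,\qquad w:=\|\sT y\|,\qquad r:=\|G(ps^*)\|/\ell.
\]
Since $x-ps^*=p(\xi-s^*)+y$ and $G$ is $\ell$-Lipschitz, the normalization gives
\[
e\le u+w,\qquad \|G(x)\|\le\ell(e+r),\qquad |d|\le\chi\|\sP\|\ell\,w.
\]
Multiply \eqref{eq:y} by $\sT$ and take norms to obtain
\begin{equation}\label{eq:w}
w[n+1]\le\mu w[n]+(1-\mu)\,\delta\,(e\at+r),\qquad
\delta:=\frac{\kappa\ell}{k\|\sP\|(1-\mu)}.
\end{equation}
Next use \eqref{eq:euler} in \eqref{eq:xi}, with $z_1=\xi\at$ and $z_2=s^*$. The explicit update satisfies $u[n+1]\le(1-\sigma_k)u[n]+|d[n]|/k$, and the implicit update satisfies $(1+\rho/k)u[n+1]\le u[n]+|d[n+1]|/k$. With $\sigma:=\sigma_k$ in the first case and $\sigma:=\rho/(k+\rho)$ in the second, we have $0<\sigma<1$ and
\begin{equation}\label{eq:u}
u[n+1]\le(1-\sigma)u[n]+\sigma\gamma\,w\at,\qquad
\gamma:=\frac{\chi\|\sP\|\ell}{\rho}\,\frac{k}{k-k_0}.
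\end{equation}
Because $\|\sP\|\ge1$, the two gains satisfy
\[
(1+\gamma)\delta
=\frac{\kappa}{1-\mu}\Bigl(\frac{\ell}{k\|\sP\|}+\frac{\chi\ell^2}{\rho(k-k_0)}\Bigr)
\le\frac{k^*}{2(k-k_0)}=:\theta<1.
\]

\medskip\noindent\emph{3) Closing the loop.}
For a nonnegative sequence $v$, write $\langle v\rangle_n:=\max_{0\le j\le n}v[j]$ and $\langle v\rangle:=\limsup_{n\to\infty}v[n]$. If nonnegative sequences satisfy $v[n+1]\le\lambda v[n]+(1-\lambda)h\at$ with $0\le\lambda<1$, induction gives
\[
v[n]\le\lambda^{n-n_0}v[n_0]+\max_{n_0\le j\le n}h[j],\qquad n\ge n_0.
\]
Taking $n_0=0$ shows $\langle v\rangle_n\le v[0]+\langle h\rangle_n$. Letting $n\to\infty$ and then $n_0\to\infty$ shows $\langle v\rangle\le\langle h\rangle$. Applying these two facts to \eqref{eq:u} and \eqref{eq:w}, and using $e\le u+w$, we get
\begin{align}
\langle e\rangle_n&\le u[0]+(1+\gamma)\langle w\rangle_n\le u[0]+(1+\gamma)w[0]+\theta\bigl(\langle e\rangle_n+r\bigr),\label{eq:max}\\
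\langle e\rangle&\le(1+\gamma)\langle w\rangle\le\theta\bigl(\langle e\rangle+r\bigr).\label{eq:limsup}
\end{align}
Since $\theta<1$, \eqref{eq:max} bounds $\langle e\rangle_n$ independently of $n$. So $\langle e\rangle$ is finite, and \eqref{eq:limsup} yields $\langle e\rangle\le\theta r/(1-\theta)$. This is \eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:tracking}}

Only iterations up to $n_{T,k}$ with $T\in J$ are considered. Every $O(\cdot)$ below is uniform in these iterations and in all sufficiently large $k$.

We first check that $x[n]=O(1)$. If $J=[0,\infty)$, this follows from \eqref{eq:max}, since $\theta\to0$ and $\gamma$ stays bounded as $k\to\infty$. If $J$ is bounded, note that $\cW$ is nonexpansive in the norm $\|x\|_*:=\|q^\top x\|+\|\sT(I-\sP)x\|$. Thus $v:=1+\|x\|_*$ satisfies $v[n+1]\le v[n]+(c/k)v\at$ for a constant $c$. For either update and $k>c$, this gives $v[n]\le(1-c/k)^{-n}v[0]$, which is $O(1)$ because $n=O(k)$.

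Consequently, \eqref{eq:y} gives $y[n]=O(\mu^n+1/k)$, and \eqref{eq:xi} gives $\xi[n+1]-\xi[n]=O(1/k)$. Also $d=O(\|y\|)$. The solution $\s$ is bounded on $J+[0,\tau]$, by continuity or by convergence to $s^*$, so $\s$ and $\dot\s$ are Lipschitz there. With $\Phi(z):=z+\fs(z)/k$, we therefore have, for either update,
\[
\xi[n+1]=\Phi(\xi[n])+O\Bigl(\frac{\mu^n}{k}+\frac1{k^2}\Bigr),\qquad
\s(t_{n+1})=\Phi(\s(t_n))+O\Bigl(\frac1{k^2}\Bigr).
\]
For bounded $J$, use the Lipschitz constant $\eta=1+L_\s/k$ of $\Phi$. For $J=[0,\infty)$, use $\eta=1-\rho/(2k)$, which is a Lipschitz constant in the norm $|\cdot|$ when $k\ge2\bar k$, by \eqref{eq:eulerE}. In both cases $\eta^j=O(1)$ for $j\le n$, and $\sum_{j<n}\eta^j=O(k)$. Since $\xi[0]=\s(0)$,
\[
\xi[n]-\s(t_n)=O\Biggl(\sum_{j<n}\eta^{n-1-j}\Bigl(\frac{\mu^j}{k}+\frac1{k^2}\Bigr)\Biggr)=O\Bigl(\frac1k\Bigr).
\]
Finally, $x[n]=p\xi[n]+y[n]$, and $\s(t_n)-\s(T)=O(1/k)$ for $n=n_{T,k}$. This proves \eqref{eq:tracking}.\qed

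\end{document}
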